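\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{cite}

\begin{document}

\title{Short Proofs of Curvature Bounds for Batched Greedy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The batched greedy strategy builds a basis of a matroid several elements at a
time, always taking a feasible batch of largest gain. For polymatroid
objectives, Liu, Zhang, Chong, and Pezeshki stated two guarantees in terms of
the total batched curvature: a harmonic bound for all matroids and an
exponential bound for uniform matroids. In this paper, we prove the harmonic
bound, for every matroid and every batch size, by summing a single exchange
inequality. The proof needs no auxiliary lemma. We also show that the
exponential bound is false as stated, for every batch size greater than one. We
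prove a corrected version, which coincides with the stated bound whenever the
last batch has one element. Along the way, we obtain a short proof that the
curvature does not increase with the batch size.
\end{abstract}
\keywords{Basis exchange \and Curvature \and Greedy \and Matroid \and Submodular}
\subclass{90C27 \and 90C59}

\section{Introduction}

Many problems of coverage, assignment, and sensor selection ask for an
independent set of a matroid on which a submodular function is as large as
possible. These problems are NP-hard in general, and greedy methods are the usual
way to approximate them. The \emph{$k$-batch greedy strategy} enlarges its
current set by the best feasible group of $k$ elements, and finishes with a
smaller group if $k$ does not divide the rank.

Liu, Zhang, Chong, and Pezeshki~\cite{LZCP} analyzed this strategy through a
parameter $c_k$, the total $k$-batch curvature. Their theorem for general
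matroids is the \emph{harmonic bound}: the strategy attains at least the fraction
$1/(1+c_k)$ of the optimum. Their proof uses two propositions on submodular
functions and a partition of the optimal solution, built by backward induction.
It then sorts the greedy batches into those inside the optimal solution and those
disjoint from it. This omits the batches that lie only partly inside. We know of
no essentially different proof for $k>1$.

Our main contribution is a short and complete proof of the harmonic bound. We
exchange the greedy batches into an optimal basis one at a time, and observe that
each exchange costs at most $c_k$ times the gain of the batch. The argument has
no partition lemma and no cases, because it never asks how a batch meets the
optimal solution.

For uniform matroids, \cite{LZCP} also states an \emph{exponential bound}. We do
not prove that bound as stated, because it is false: on a ground set of five
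elements, the $2$-batch greedy strategy can attain $5/6$ of the optimum when the
bound promises $7/8$. We prove that the formula becomes valid after a change in
either the curvature or the denominator.

Section~\ref{sec:prelim} fixes notation and reviews earlier work.
Section~\ref{sec:main} proves the harmonic bound, the monotonicity of $c_k$, and
the corrected exponential bound. Section~\ref{sec:examples} gives the
counterexamples, and Section~\ref{sec:open} lists the questions that they leave.

\section{Preliminaries}\label{sec:prelim}

\subsection{Polymatroid Set Functions and Curvature}

A \emph{matroid} $(X,\mathcal I)$ consists of a finite set $X$ and a nonempty
family $\mathcal I$ of its subsets that is closed under taking subsets and has
the \emph{augmentation} property: whenever $A,B\in\mathcal I$ and $|A|<|B|$, some
$j\in B\setminus A$ has $A\cup\{j\}\in\mathcal I$. The maximal members of
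$\mathcal I$ are the \emph{bases}. Their common size is the \emph{rank} $K$,
which we assume to be positive. The matroid is \emph{uniform} if every
$K$-element subset of $X$ is a basis.

For $f:2^X\to\mathbb R$, write $\varrho_T(A)=f(A\cup T)-f(A)$. We call $f$
\emph{submodular} if
\begin{equation}\label{eq:sub}
\varrho_T(A)\ge\varrho_T(B)
\quad\text{whenever } A\subseteq B\subseteq X \text{ and } T\subseteq X\setminus B.
\end{equation}
By telescoping, it suffices to check this for $|T|=1$. A \emph{polymatroid set
function} is a nondecreasing submodular function with $f(\emptyset)=0$.
Throughout, $f$ is a polymatroid set function that is not identically zero, and
$O$ maximizes $f$ over $\mathcal I$. As $f$ is nondecreasing, we may take $O$ to
be a basis.

For $1\le k\le|X|$, the \emph{total $k$-batch curvature}~\cite{LZCP} is
\[
c_k=\max_{|I|=k,\ f(I)>0}\left\{1-\frac{\varrho_I(X\setminus I)}{f(I)}\right\}.
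\]
Thus $0\le c_k\le1$, and
\begin{equation}\label{eq:curv}
\varrho_I(X\setminus I)\ge(1-c_k)f(I)\quad\text{whenever }|I|=k,
\end{equation}
the case $f(I)=0$ being trivial.

\subsection{Review of Previous Work}

For $k=1$, Fisher \emph{et al.}~\cite{FNW} obtained the ratio $1/2$ for general
matroids, and Nemhauser \emph{et al.}~\cite{NWF} obtained $1-e^{-1}$ for uniform
matroids. Conforti and Cornu\'ejols~\cite{CC} introduced $c_1$ and sharpened
these ratios to $1/(1+c_1)$ and $(1-(1-c_1/K)^K)/c_1$. The second result rests on
a family of linear programs, indexed by the positions at which the greedy
solution meets $O$; see also Laitila and Moilanen~\cite{LM}.

For general $k$, write $K=kl+m$ with integers $l\ge0$ and $1\le m\le k$. For
$0\le c\le1$ and $N\ge k(l+1)$, put $q=1-ck/N$ and
\begin{equation}\label{eq:E}
E(c,N)=\frac1N\left(k\sum_{i=0}^{l-1}q^i+mq^l\right)
=\frac1c\left(1-\Bigl(1-\frac{cm}{N}\Bigr)\Bigl(1-\frac{ck}{N}\Bigr)^{l}\right),
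\end{equation}
where the last form requires $c>0$. The exponential bound stated in
\cite[Section~3.2]{LZCP} asserts that, on a uniform matroid, every $k$-batch
greedy solution $S$ satisfies
\begin{equation}\label{eq:stated}
f(S)\ge E\bigl(c_k,k(l+1)\bigr)f(O).
\end{equation}
The weaker inequality with $1$ in place of $c_k$ is due to Nemhauser \emph{et
al.}~\cite{NWF}. Both bounds of \cite{LZCP} first appeared in \cite{ACC} for
$m=k$, and they are reviewed in \cite{survey}.

Our proof of the harmonic bound adapts the classical exchange argument for
matroids. The closest precedent is Sakaue~\cite{Sakaue}, who obtains the ratio
$1/2$ for a generalization of submodular functions. Following earlier work on
those functions, he turns an optimal basis into the greedy one element by
element. We exchange a whole batch at once, and we use curvature to bound a term
that his proof discards.

Our proof of the corrected exponential bound tracks a batch version of the gap in
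\cite[Lemma~5.1]{CC}. Neagu \emph{et al.}~\cite{NPA} recently analyzed such gaps
by backward induction, also crediting only the chosen elements outside $O$. Their
algorithm takes the $k$ largest individual gains in each round, and their
curvature is defined on single elements, so their results do not give bounds in
terms of $c_k$.

\subsection{A Property of Submodular Functions}

The following averaging fact is standard (compare \cite[Lemma~1.1]{LSV}). It is
not used for the harmonic bound.

\begin{lemma}\label{lem:avg}
Let $g$ be a submodular function on the subsets of a nonempty finite set $T$,
with $g(\emptyset)=0$. For each integer $0\le s\le|T|$, some $s$-element set
$R\subseteq T$ satisfies $g(R)\ge s\,g(T)/|T|$.
\end{lemma}
{\it Proof}
Order $T$, and give each element a weight equal to its gain over the set of its
predecessors. The weights sum to $g(T)$. Let $R$ consist of the $s$ heaviest
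elements. When $R$ alone is built up in the same order, each element gains at
least its weight, by submodularity.
\qed

\section{Main Results}\label{sec:main}

We first describe the strategy, and then treat general and uniform matroids in
turn.

\subsection{$k$-Batch Greedy Strategy}

The strategy starts from $S^0=\emptyset$ and has $l+1$ stages. A \emph{candidate}
at stage $i$ is a set $J\subseteq X\setminus S^{i-1}$ with
$S^{i-1}\cup J\in\mathcal I$, of size $k$ if $i\le l$ and of size $m$ if $i=l+1$.
Candidates exist by augmentation. The strategy picks a candidate $J_i$ that
maximizes $f(S^{i-1}\cup J)$, breaking ties arbitrarily, and sets
$S^i=S^{i-1}\cup J_i$. The output $S=S^{l+1}$ is a \emph{$k$-batch greedy
solution}.

\subsection{Performance Bounds in Terms of Total $k$-Batch Curvature}

The first theorem is the harmonic bound of \cite{LZCP}.

\begin{theorem}\label{thm:harmonic}
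For every matroid and every polymatroid set function $f$, each $k$-batch greedy
solution $S$ satisfies
\[
f(O)\le f(S)+c_kf(S^l)\le(1+c_k)f(S).
\]
\end{theorem}
{\it Proof}
Put $O^0=O$. For $i=1,\ldots,l$, augment $S^i$ to a basis $O^i$ using elements of
$O^{i-1}$.

Fix such an $i$, and let $R=O^i\setminus J_i$. Then
$S^{i-1}\subseteq R\subseteq O^{i-1}$ and $|R|=K-k$, so $P=O^{i-1}\setminus R$ is
a candidate at stage $i$. By \eqref{eq:sub} and the greedy choice,
\[
f(O^{i-1})-f(R)=\varrho_P(R)\le\varrho_P(S^{i-1})\le\varrho_{J_i}(S^{i-1}).
\]
By \eqref{eq:sub} and \eqref{eq:curv},
\[
f(O^i)-f(R)\ge\varrho_{J_i}(X\setminus J_i)\ge(1-c_k)f(J_i)
\ge(1-c_k)\varrho_{J_i}(S^{i-1}).
\]
Subtracting gives the exchange inequality
\[
f(O^{i-1})-f(O^i)\le c_k\bigl(f(S^i)-f(S^{i-1})\bigr).
\]
Summing over $i$ yields $f(O)\le f(O^l)+c_kf(S^l)$. Finally, $O^l\setminus S^l$
is a candidate at the last stage, so $f(O^l)\le f(S)$.
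\qed

\begin{remark}
The sets $P$ and $J_i$ may intersect. A common element is removed with $P$ and
put back with $J_i$. In this way \eqref{eq:curv} is always applied to a full
batch of $k$ elements. It is never applied to the last batch, so $k$ need not
divide $K$.
\end{remark}

Before turning to uniform matroids, we extend \eqref{eq:curv} to larger sets.
This also recovers the monotonicity theorem of \cite{LZCP}, and hence the fact
that the ratio $1/(1+c_k)$ is nondecreasing in $k$.

\begin{proposition}\label{prop:mono}
If $T\subseteq X$ and $|T|\ge h\ge1$, then
$\varrho_T(X\setminus T)\ge(1-c_h)f(T)$. In particular, $c_k\le c_h$ whenever
$k\ge h$.
\end{proposition}
{\it Proof}
Let $g(T)=(1-c_h)f(T)-\varrho_T(X\setminus T)$, so that $g(\emptyset)=0$. Adding
$j\notin T$ changes $g$ by
$(1-c_h)\varrho_{\{j\}}(T)-\varrho_{\{j\}}(X\setminus(T\cup\{j\}))$, which is
nonincreasing in $T$. Hence $g$ is submodular. By \eqref{eq:curv}, $g\le0$ on
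sets of size $h$. By Lemma~\ref{lem:avg}, $g\le0$ on all larger sets.
\qed

Section~\ref{sec:examples} shows that \eqref{eq:stated} can fail. The next
theorem replaces it.

\begin{theorem}\label{thm:exp}
Let the matroid be uniform, and let $h$ be an integer with $k-m+1\le h\le k$. For
every polymatroid set function $f$, each $k$-batch greedy solution $S$ satisfies
\[
f(S)\ge E(c_h,K+h-1)f(O).
\]
In particular,
\begin{equation}\label{eq:two}
\frac{f(S)}{f(O)}\ge
\max\Bigl\{E\bigl(c_{k-m+1},k(l+1)\bigr),\ E\bigl(c_k,k(l+1)+m-1\bigr)\Bigr\}.
\end{equation}
\end{theorem}
{\it Proof}
Write $c=c_h$ and $N=K+h-1$, and note that $N\ge k(l+1)$.

\emph{Step 1: enlarging $O$.}
Let $t\le l$ be the largest index with $|S^t\setminus O|<h$, and put
$Q=O\cup S^t$. Then $K\le|Q|\le N$, and
\begin{equation}\label{eq:Q}
f(Q\cup S^i)\ge f(O)+(1-c)f(S^i\setminus Q)\qquad(0\le i\le l).
\end{equation}
For $i\le t$, this holds because $S^i\setminus Q$ is empty. For $i>t$, the set
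$T=S^i\setminus O$ has at least $h$ elements and contains $S^i\setminus Q$, and
$Q\cup S^i=O\cup T$. So \eqref{eq:sub} and Proposition~\ref{prop:mono} give
$\varrho_T(O)\ge(1-c)f(T)\ge(1-c)f(S^i\setminus Q)$, as required.

\emph{Step 2: the greedy inequalities.}
Let $1\le i\le l+1$ and $S^{i-1}\subseteq Y\subsetneq S^i$, and put
$s=|S^i\setminus Y|$. Since $|Q\setminus Y|\ge K-|Y|\ge s$, Lemma~\ref{lem:avg}
gives an $s$-element set $R\subseteq Q\setminus Y$ with
$\varrho_R(Y)\ge s\,\varrho_Q(Y)/|Q\setminus Y|$. The set
$(Y\cup R)\setminus S^{i-1}$ is a candidate at stage $i$, and $|Q|\le N$.
Therefore
\begin{equation}\label{eq:greedy}
f(S^i)-f(Y)\ge\frac{|S^i\setminus Y|}{N-|Y\cap Q|}\,\varrho_Q(Y).
\end{equation}
This is trivially true for $Y=S^i$ with $i\le l$ as well.

For $1\le i\le l$, split the $i$th stage at $Y_i=S^{i-1}\cup(J_i\cap Q)$, and put
\[
v_i=f(Y_i)-f(S^{i-1}),\qquad u_i=f(S^i)-f(Y_i),\qquad a_i=|J_i\setminus Q|.
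\]
For $0\le i\le l$, put
\[
p_i=N-|S^i\cap Q|\ge k,\qquad D_i=f(O)-\sum_{j=1}^i(v_j+cu_j).
\]
By \eqref{eq:sub}, $u_j\le f(S^j\setminus Q)-f(S^{j-1}\setminus Q)$. Together
with \eqref{eq:Q}, this gives
\[
f(S^i)+D_i=f(O)+(1-c)\sum_{j=1}^iu_j\le f(Q\cup S^i).
\]
Thus $\varrho_Q(S^i)\ge D_i$, and
$\varrho_Q(Y_i)=\varrho_Q(S^{i-1})-v_i\ge D_{i-1}-v_i$. Write
$\theta_i=a_i/p_i$. Taking $Y=S^{i-1}$ and $Y=Y_i$ in \eqref{eq:greedy}, we
obtain
\begin{equation}\label{eq:uv}
v_i+u_i\ge\frac{kD_{i-1}}{p_{i-1}},\qquad
u_i\ge\theta_i(D_{i-1}-v_i)\qquad(1\le i\le l).
\end{equation}

\emph{Step 3: backward induction.}
Define $w_l=m$ and $w_{i-1}=k+(1-c\theta_i)w_i$. We claim that
\begin{equation}\label{eq:claim}
f(S)-f(S^i)\ge w_iD_i/p_i\qquad(0\le i\le l).
\end{equation}
For $i=l$, this follows from \eqref{eq:greedy} at the last stage, with $Y=S^l$.
Assume it for some $i\ge1$, and put $\lambda=w_i/p_i$. Since
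$0\le w_i\le K-ki\le p_i-a_i$, we have $0\le\lambda\le1-\theta_i$. Let
$d=D_{i-1}/p_{i-1}$, and define $x$ and $y$ by
\[
v_i=(k-a_i)d+x,\qquad u_i=a_id+y.
\]
As $p_i=p_{i-1}-(k-a_i)$, we have $D_{i-1}-v_i=p_id-x$. Hence \eqref{eq:uv} says
that $x+y\ge0$ and $\theta_ix+y\ge0$, and the induction hypothesis gives
\[
f(S)-f(S^{i-1})\ge v_i+u_i+\lambda D_i
=w_{i-1}d+\bigl[(1-\lambda)x+(1-c\lambda)y\bigr].
\]
If $y\ge0$, the bracket is at least $(1-\lambda)(x+y)\ge0$. If $y<0$, then $x>0$,
and the bracket is at least $\theta_ix+y\ge0$. This proves \eqref{eq:claim}. For
$i=0$, it reads
\begin{equation}\label{eq:pi}
\frac{f(S)}{f(O)}\ge\frac{w_0}{N}
=\frac1N\left(k\sum_{i=0}^{l-1}\pi_i+m\pi_l\right),
\qquad\text{where }\pi_i=\prod_{j=1}^i(1-c\theta_j).
\end{equation}

\emph{Step 4: bounding the products.}
Fix $1\le i\le l$, and let $\tau=|S^i\cap Q|$. Then $a_1+\cdots+a_i=ki-\tau$, and
$p_j\ge N-\tau$ for $j\le i$. For $0\le z<1$, we have $\tau\le ki<N-zk$, so
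\[
\sum_{j=1}^i\frac{a_j}{p_j-za_j}\le\frac{ki-\tau}{N-zk-\tau}\le\frac{ki}{N-zk}.
\]
Integrating from $z=0$ to $z=c$ gives $-\log\pi_i\le-i\log(1-ck/N)$. Hence
$\pi_i\ge(1-ck/N)^i$, and the theorem follows from \eqref{eq:pi} and
\eqref{eq:E}.
\qed

\begin{remark}
For $m=1$, both terms in \eqref{eq:two} equal the ratio in \eqref{eq:stated}. The
stated bound is therefore true in this case, which includes the theorem of
\cite{CC} for $k=1$. It is also true when $c_k=1$, since then $c_{k-m+1}=1$ by
Proposition~\ref{prop:mono}.
\end{remark}

\begin{remark}
The proof works for any $N\ge\max\{|Q|,k(l+1)\}$. If each of $J_1,\ldots,J_l$ is
contained in $O$ or disjoint from $O$, then $h=k$ gives $Q=O$, and
\eqref{eq:stated} follows. So \eqref{eq:stated} can fail only when some batch
lies partly inside $O$.
\end{remark}

\begin{remark}
For fixed $c>0$, both $E(c,k(l+1))$ and $E(c,k(l+1)+m-1)$ tend to $(1-e^{-c})/c$
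as $l\to\infty$. Thus the second bound in \eqref{eq:two} has the same curvature
parameter and the same limit as \eqref{eq:stated}.
\end{remark}

\section{Examples}\label{sec:examples}

We now disprove \eqref{eq:stated} for each $k\ge2$. Let $X$ be the disjoint union
of $\{a\}$, a set $B$ of size $k+1$, and a set $C$ of size $k-1$. Take the
uniform matroid of rank $K=2k$, so that $l=1$ and $m=k$. Define
\[
f(T)=
\begin{cases}
|T|, & a\notin T,\\[2pt]
|T|-\dfrac{|T\cap B|}{k+1}, & a\in T.
\end{cases}
\]
This is a coverage function, and hence a polymatroid set function. The elements
of $B\cup C$ cover disjoint regions of area $1$, and $a$ covers a fraction
$1/(k+1)$ of each region belonging to $B$.

Since $f(T)\le|T|$, the set $O=B\cup C$ is optimal with $f(O)=2k$, and
$J_1=\{a\}\cup C$ is a best first batch. The second batch must then consist of
$k$ elements of $B$. Hence $f(S)=2k-k/(k+1)$.

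To find the curvature, note that $f(X)=2k$. Every $k$-element set $I$ has
$f(I)\le k$ and $\varrho_I(X\setminus I)\ge2k-(k+1)=k-1$, with equality in both
for $I=J_1$. Thus $c_k=1/k$, and for $k\ge2$,
\[
\frac{f(S)}{f(O)}=1-\frac1{2k+2}<1-\frac1{4k}=E(c_k,2k).
\]
For $k=2$, the two sides are $5/6$ and $7/8$.

The failure does not depend on how ties are broken. If we add
$\varepsilon|T\cap J_1|$ to $f(T)$, with $\varepsilon>0$, then $J_1$ becomes the
only best first batch. The quantities $f(S)$, $f(O)$, and $c_k$ are continuous in
$\varepsilon$. So, for small $\varepsilon$, every greedy solution violates
\eqref{eq:stated}.

The examples also locate the faulty step in \cite{LZCP}. The proof of
\eqref{eq:stated} there uses $f(O\cup S^i)\ge f(O)+(1-c_k)f(S^i)$. Here
$f(O\cup S^1)=f(O)$, while $(1-c_k)f(S^1)=k-1$.

\section{Perspectives and Open Problems}\label{sec:open}

We do not claim that Theorem~\ref{thm:exp} is tight, and for small curvature
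Theorem~\ref{thm:harmonic} can be stronger. It would be useful to know the exact
worst case for uniform matroids as a function of $k$, $K$, and $c_k$. Our
counterexamples have two stages, and we do not know whether \eqref{eq:stated}
holds once $l$ is large enough. Nor do we know whether the weaker ratio
$(1-e^{-c_k})/c_k$ is valid whenever $k$ divides $K$.

\section{Conclusions}

We proved the harmonic bound for the batched greedy strategy in full generality
by exchanging one batch at a time into an optimal basis. For uniform matroids, we
showed that the exponential bound of \cite{LZCP} can fail for every batch size
greater than one, and we proved a corrected bound that allows batches to overlap
the optimal solution in any way.

\end{document}
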